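# The Gain from Compositions in Multivariate Nonlinear Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varepsilon_{L,f}(N)$ be the error of best approximation of $f$ on $[0,1]^d$ by ReLU networks with $L$ hidden layers and width $N$. For $d=1$, Shen, Yang, and Zhang proved that $\varepsilon_{1,f}(N)=O(N^{-\eta})$ implies $\varepsilon_{2,f}(N)=O(N^{-2\eta})$ for every $f$. They left the case $d\ge2$ open.

We show that their statement fails in every dimension $d\ge2$, but that a bounded number of further compositions still improves the rate of every function. For each $\rho>0$, almost every one-hidden-layer network with $n$ neurons is exactly equal on the cube to a network of width $O(n^{d/(d+2)+\rho})$ and depth $O(\ln(1/\rho))$. Hence $\varepsilon_{1,f}(N)=O(N^{-\eta})$ implies $\varepsilon_{L,f}(N)=O(N^{-(1+2/d-\rho)\eta})$ for a depth $L$ independent of $f$ and $N$. The same gain holds over any dictionary of continuous piecewise linear functions of bounded complexity. In the plane the exponent is therefore doubled up to an arbitrarily small loss, and the factor $2$ is optimal.

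**Key words.** Deep Neural Networks, ReLU, Nonlinear Approximation, Function Composition, Range Searching, Induced Matchings.

## 1. Introduction

Nonlinear approximation represents a function by $n$ terms chosen freely from a dictionary. One-hidden-layer ReLU networks are a basic example, with the dictionary of ridge functions $\sigma(\langle w,x\rangle+b)$.

Deep networks are usually compared with such methods through the worst error over a smoothness class. That comparison says little about an individual target, which may be well approximated for reasons unrelated to smoothness. A stronger question is whether compositions improve every rate that a dictionary achieves, on every function.

### 1.1. Problem Statement

Let $\mathcal N(N,L)$ be the set of functions on $[0,1]^d$ computed by ReLU feed-forward networks with $L$ hidden layers, at most $N$ neurons per layer, and arbitrary real weights. Fix $p\in[1,\infty]$ and put
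$$\varepsilon_{L,f}(N)=\inf_{\phi\in\mathcal N(N,L)}\|f-\phi\|_{L^p([0,1]^d)}.$$
The *gain* $\Gamma_d(L)$ is the supremum of all $\gamma$ such that, for every $f$ and every $\eta>0$,
$$\varepsilon_{1,f}(N)=O(N^{-\eta})\quad\Longrightarrow\quad\varepsilon_{L,f}(N)=O(N^{-\gamma\eta}).$$

Shen, Yang, and Zhang [1] proved $\Gamma_1(2)\ge2$ for $p<\infty$ and posed the extension to higher dimensions. Their proof uses the linear order of the break points. When $d\ge2$, the break points become $n$ hyperplanes that cross one another and can produce about $n^d$ linear pieces.

### 1.2. Related work and contribution

For all $d\ge2$ and $p\in[1,\infty]$, we prove
$$1+\frac2d-C_de^{-c_dL}\le\Gamma_d(L)\le2,\qquad\qquad\Gamma_d(2)\le2-\frac1{400}.\tag{1.1}$$
In particular, $\Gamma_2(2)<2=\lim_{L\to\infty}\Gamma_2(L)$.

First, the lower bound in (1.1) comes from an exact compression theorem (Theorem 3.1). The closest results are univariate: [1], and the exact representation of free-knot splines by Daubechies et al. [2]. In several variables, optimal rates in width and depth are known for smoothness classes [3, 4, 5, 6], and depth separations are known for special functions [7, 8]. Neither applies to an arbitrary shallow network. Representation theorems that count linear pieces, such as Zanotti's linear bound in the plane [9], give no saving here. We know of no earlier proof that $\Gamma_d(L)>1$ for any $d\ge2$ and any $L$.

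Second, the bound on $\Gamma_d(2)$ answers the question of [1], taken literally, in the negative (Theorem 3.4). It allows unrestricted weights. It is not a parameter count, since the networks it rules out have more parameters than the shallow networks they fail to approximate.

Third, the construction joins two existing sets of ideas. Cuttings and simplicial partitions [10, 11], combined as in range searching, leave few relevant subnetworks near each input. Induced matchings then let these subnetworks share neurons. The matchings come from the method of Behrend and Ruzsa–Szemerédi [12, 13], and their use against interference goes back to shared communication channels [14, 15]. The two parts are connected by the expander argument for batch codes [16]. Neuron sharing for sparsely active Boolean circuits has been studied under the name of superposition [17, 18].

The two-layer lower bound uses a rank estimate of the kind developed for design matrices [19], and a valuation argument in the spirit of Monsky [20].

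### 1.3. Organization

Section 2 contains notation and lemmas. Section 3 proves the achievable and unachievable rates. Section 4 states what remains open.

## 2. Preliminaries

### 2.1. Notations

- $\sigma(x)=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$. Throughout, $d\ge2$ and $Q=[-1,2]^d$. Implicit constants may depend on $d$.

- We use $\mathcal N(N,L)\subseteq\mathcal N(N,L+1)$ and $\mathcal N(N,L)+\mathcal N(N',L)\subseteq\mathcal N(N+N',L)$ without comment.

- An *$m$-atom* is an affine function of $(x,y_1,\dots,y_m)$, where $y_j=\sigma(g_j(x,y_1,\dots,y_{j-1}))$ and each $g_j$ is affine. A continuous piecewise linear function with boundedly many pieces is an $m$-atom with $m$ bounded, by its max–min representation.

- $\Sigma_n^m$ is the set of sums of at most $n$ $m$-atoms. Thus $\mathcal N(n,1)\subseteq\Sigma_n^1$.

- A *form* of an atom is an affine function of $x$ obtained from some $g_j$ by replacing each earlier $\sigma$ by zero or by the identity. The *first form* is $g_1$. On each side of $\{g_1=0\}$, the atom equals an $(m-1)$-atom whose forms are among its own.

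- A sum of atoms is *generic* if, for $j\le d+1$, any $j$ forms from $j$ different atoms have a common zero set that is empty or of dimension $d-j$. For $j=d+1$ this means empty. For fixed weights, the condition holds for almost all biases of the $g_j$. Generic sums are therefore dense in $\Sigma_n^m$ in the uniform norm on the cube.

- A set of hyperplanes is *simple* if at most $d$ of them pass through any point.

- In a bipartite multigraph, $a(e)$ and $b(e)$ are the left and right endpoints of an edge $e$. A set $M$ of edges is an *induced matching* if, for every edge $e$ and all $u,v\in M$,
$$a(e)=a(u),\quad b(e)=b(v)\quad\Longrightarrow\quad e=u=v.\tag{2.1}$$

### 2.2. Lemmas

We begin with two classical results. A hyperplane *crosses* a relatively open simplex if it meets the simplex without containing it. Simplices in the next lemma may be unbounded.

**Lemma 2.1** ([10] and [11]).

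1. *For any $n$ hyperplanes and $r\ge1$, $\mathbb R^d$ is covered by $O(r^d)$ closed $d$-simplices, the interior of each meeting at most $n/r$ of the hyperplanes.*
2. *For any $s\ge1$, a set of $n$ points in $\mathbb R^d$ can be partitioned into $O(s)$ classes of size $O(1+n/s)$, each contained in a relatively open simplex, so that every hyperplane crosses $O(s^{1-1/d})$ of these simplices.*

We combine them and arrange the classes in a square array.

**Lemma 2.2.** *Let $\beta<1+2/d$ and let the integer $G$ be sufficiently large. Let $\mathcal H$ be a simple set of at most $\nu$ hyperplanes, where $\nu\ge G^2$. Then there are subsets $S_{c,z}\subseteq\mathcal H$, $c,z\in[G]$, of size at most $\nu G^{-\beta}$, and a cover of $Q$ by at most $C(G,d)$ closed $d$-simplices, with the following property.*

*For each simplex $\Delta$ of the cover there is a map $\zeta:[G]\to[G]$ such that the sets $S_{c,\zeta(c)}$, $c\in[G]$, are pairwise disjoint and together contain every member of $\mathcal H$ meeting $\Delta$.*

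*Proof.* Put $t=G/(\ln G)^2$, $r=t^{(d-2)/(d(d-1))}$, and $s=t^{d/(d-1)}$. Then
$$r^ds=t^2,\qquad s^{1-1/d}=t,\qquad rs=t^{1+2/d}\le\nu.$$

**Step 1: Construct the classes.** Apply Lemma 2.1(1), intersect with $Q$, and triangulate. This covers $Q$ by $O(r^d)$ closed $d$-simplices $D$. A hyperplane meeting $D$ meets its interior or contains a vertex. Hence the set $\mathcal H_D$ of members of $\mathcal H$ meeting $D$ has size at most $\nu/r+d(d+1)=O(\nu/r)$.

Choose coordinates $x=(x',x_d)$ in which each member of $\mathcal H$ is a graph $x_d=\langle u,x'\rangle+u_0$, and identify it with the point $(u,u_0)$. The graphs through $x$ form a hyperplane $x^*$ in this dual space. Apply Lemma 2.1(2) to each $\mathcal H_D$. In total we obtain $O(t^2)$ classes, each of size $O(\nu/(rs))\le\nu G^{-\beta}$.

Intersect the closures of the dual simplices with a large box to obtain polytopes. For each of their vertices $v$, the set $\{x:v\in x^*\}$ is a hyperplane. Subdivide $D$ by the hyperplanes arising from its own partition, and triangulate. The resulting simplices $\Delta$ form our cover.

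As $x$ moves in the interior of $\Delta$, each vertex stays strictly on one side of $x^*$. Thus $x^*$ always meets the same polytopes, and it crosses the corresponding simplices. So $O(t)$ classes of $\mathcal H_D$ contain all hyperplanes meeting the interior of $\Delta$. At most $d(d+1)$ further classes account for the hyperplanes through vertices of $\Delta$. All these classes are disjoint.

**Step 2: Fill the array.** Let $g=\lfloor G/\ln G\rfloor$. For large $G$ there are at most $g^2$ classes, and each $\Delta$ needs at most $g$ of them. Place each class in each row $c\in[G]$ independently with probability $\lambda=G/(2g^2)$.

By Chernoff's bound, with probability $1-o(1)$ every row receives fewer than $G$ classes. The probability that some $i\le g$ classes occupy fewer than $i$ rows is at most
$$\sum_{i\ge1}\big(g^2Ge^{-\lambda(G-g)}\big)^i=o(1),$$
because $\lambda(G-g)\ge(\ln G)^2/4$. Fix a placement with both properties.

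List the classes in row $c$ as $S_{c,z}$, and fill the remaining positions with empty sets. By Hall's theorem, the classes needed by $\Delta$ can be selected from distinct rows. In every other row, select an empty set. ∎

The next lemma is a form of the Behrend–Ruzsa–Szemerédi construction.

**Lemma 2.3.** *Let $\kappa>1$ and let $G$ be sufficiently large. There is a bipartite multigraph with edge set $[G]^2$ and at most $G^\kappa$ vertices on each side in which every set $\{z\}\times[G]$ is an induced matching.*

*Proof.* Fix an integer $h>4/(\kappa-1)$. Identify $[G]$ with a subset of $\{0,\dots,q-1\}^h$, where $q=\lceil G^{1/h}\rceil$, and define
$$a(z,c)=\big(c,\langle z,c\rangle,|z|^2\big),\qquad b(z,c)=\big(c+z,\langle z,c+z\rangle\big).$$
Each map takes $O_h(q^{h+4})\le G^\kappa$ values.

Suppose $a(z',c')=a(z,c_1)$ and $b(z',c')=b(z,c_2)$. Then $|z'|=|z|$, and $z'-z$ is orthogonal to both $c'$ and $c'+z'$. Hence $\langle z,z'\rangle=|z'|^2=|z|^2$, so $z'=z$. It follows that $c'=c_1=c_2$. ∎

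We now iterate Lemma 2.2. The key point is to pair the choice $z$ at each level with the row index $c$ at the *next* level.

**Lemma 2.4.** *Let $1\le\gamma<1+2/d$. There is $C=C(d,\gamma)$ such that the following holds. For every simple set $\mathcal H$ of at most $n$ hyperplanes and every $K\in[1,\sqrt n]$, there are*

- *a bipartite multigraph with at most $CK$ vertices,*
- *a set $S_e\subseteq\mathcal H$ of size at most $CnK^{-\gamma}$ for each edge $e$,*
- *a set $\mathcal T$ of at most $CK^2$ hyperplanes,*

*such that each closed full-dimensional cell $\Delta$ into which $\mathcal T$ divides $Q$ has an induced matching $M_\Delta$ with the following property. The sets $S_e$, $e\in M_\Delta$, are pairwise disjoint and together contain every member of $\mathcal H$ meeting $\Delta$.*

*Proof.* Fix $\beta\in(\gamma,1+2/d)$, put $\kappa=\beta/\gamma$, and fix $G$ large enough for Lemmas 2.2 and 2.3. Let $j$ be the largest integer with $G^{\kappa j}\le K$. If $j=0$, use a single edge carrying $\mathcal H$. Assume $j\ge1$.

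**Step 1: Define the sets.** Assign $\mathcal H$ to the empty word. Suppose a set $S_w$ of size at most $nG^{-\beta i}$ has been assigned to a word $w\in[G]^{2i}$, where $i<j$. Apply Lemma 2.2 to $S_w$ with $\nu=nG^{-\beta i}\ge G^2$, and call the resulting sets $S_{(w,c,z)}$.

The edges of our graph are the words of length $2j$. Their sets have size at most $nG^{-\beta j}\le G^\beta nK^{-\gamma}$.

Lemma 2.2 was used at most $G^{2j}\le K^2$ times. Let $\mathcal T$ consist of the facet hyperplanes of all simplices in all these covers. A cell $\Delta$ lies in a simplex of the cover belonging to $w$, which supplies a map $\zeta_w$. Start with the set $M_0$ containing only the empty word, and put
$$M_{i+1}=\{(w,c,\zeta_w(c)):w\in M_i,\ c\in[G]\},\qquad M_\Delta=M_j.$$
Disjointness and the covering property follow by induction on $i$.

**Step 2: Define the endpoints.** With $a,b$ from Lemma 2.3, give the word $(c_1,z_1,\dots,c_j,z_j)$ the left and right endpoints
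$$\big(c_1,a(z_1,c_2),\dots,a(z_{j-1},c_j),z_j\big),\qquad\big(c_1,b(z_1,c_2),\dots,b(z_{j-1},c_j),z_j\big).$$
There are at most $2G^2K$ vertices.

Suppose $e$ shares its left endpoint with $u\in M_\Delta$ and its right endpoint with $v\in M_\Delta$. The three words have the same $c_1$. If they agree up to and including $c_i$, with $i<j$, then $u$ and $v$ have the same $z_i$ by the definition of $M_\Delta$. Lemma 2.3 then shows that all three have the same $(z_i,c_{i+1})$. Finally, the last coordinate of the endpoints shows that they have the same $z_j$. This proves (2.1). ∎

Induced matchings let a network store one subnetwork per edge while using neurons only per vertex.

**Lemma 2.5.** *Let $M_1,\dots,M_D$ be induced matchings in a bipartite multigraph with $V$ vertices. Let $\phi_e\in\mathcal N(w,L)$ for each edge $e$, and let $\psi_1,\dots,\psi_D\in\mathcal N(w',L)$, where $w,w'\ge1$. There is a network with inputs $(x,\chi)\in[0,1]^d\times[0,1]^D$, $L+2$ hidden layers, and width $O(Vw+Dw')$ whose output is*
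$$\psi_i(x)+\sum_{e\in M_i}\phi_e(x)$$
*whenever $\chi$ is the $i$-th unit vector.*

*Proof.* By adding constant and zero coordinates, write the network for $\phi_e$ as
$$h_e^0=(x,1),\qquad h_e^l=\sigma(W_e^lh_e^{l-1})\quad(1\le l\le L+1).$$
Here the dimensions do not depend on $e$, and $h_e^{L+1}=(\sigma(\phi_e),\sigma(-\phi_e))$.

Carry $\chi$ through all layers. For a vertex $v$, let $\alpha_v$ be the sum of the $\chi_i$ over those $i$ for which $M_i$ covers $v$. For each left vertex, compute $y_v^0=\sigma\big((x,1)-(1-\alpha_v)\mathbf 1\big)$. Then, alternating between the two sides, compute
$$y_v^l=\sigma\Big(\sum_{e=uv}W_e^ly_u^{l-1}-B(1-\alpha_v)\mathbf 1\Big).$$

Let $\chi$ be the $i$-th unit vector. We claim that, for a sufficiently large constant $B$, we have $y_v^l=h_e^l$ if $v$ is an endpoint of $e\in M_i$, and $y_v^l=0$ otherwise.

This holds for $l=0$. In the induction step, only covered vertices $u$ contribute to the sum. If $v$ is covered, (2.1) shows that its matching edge is the only edge from such a vertex to $v$. If $v$ is not covered, the sum is bounded uniformly in $x$ and $i$, so the term $-B\mathbf 1$ makes the output zero.

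The sum of the $\phi_e$ over $M_i$ is thus a linear function of the last layer. Compute all $\psi_i$ in parallel, and add the terms $\sigma(\psi_i-B(1-\chi_i))-\sigma(-\psi_i-B(1-\chi_i))$. ∎

The last two lemmas are used for the unachievable rates. The first turns a sequence of hard networks into one hard function.

**Lemma 2.6.** *Let $n_j,N_j\to\infty$. Suppose $F_j\in\mathcal N(n_j,1)$ has $\|F_j\|_p\le1$ and distance at least $\delta_j>0$ from $\mathcal N(2N_j,L)$. Then for every $\eta>0$ there is $f$ with $\varepsilon_{1,f}(N)=O(N^{-\eta})$ and $\varepsilon_{L,f}(N_j)\ge\frac12\delta_jn_j^{-\eta}$ for infinitely many $j$.*

*Proof.* Note that $\delta_j\le1$. Pass to a subsequence with
$$\sum_{i<j}n_i\le\min\{n_j,N_j\},\qquad\sum_{i>j}n_i^{-\eta}\le\tfrac12\delta_jn_j^{-\eta},$$
and put $f=\sum_jn_j^{-\eta}F_j$. If $2n_j\le N<2n_{j+1}$, the $j$-th partial sum gives $\varepsilon_{1,f}(N)\le2n_{j+1}^{-\eta}=O(N^{-\eta})$. If $\phi\in\mathcal N(N_j,L)$, then $\phi-\sum_{i<j}n_i^{-\eta}F_i\in\mathcal N(2N_j,L)$, and the lower bound follows from the triangle inequality. ∎

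The second concerns half-planes on a grid. Let $k$ be a large integer, $R=k^{150}$, and $\Omega=[R]\times[kR]$. A *direction* is a primitive integer linear form $\pi$ on $\mathbb R^2$, taken up to sign. Its *height* is the larger absolute value of its coefficients. Write $\pi_\theta(x)=x_2-\theta x_1$ for $\theta\in\{0,\dots,k-1\}$.

Consider $a_0$ lines, of which $a_1$ are arbitrary. The others, called *regular*, have the form $\{\pi=c\}$ with $c\notin\mathbb Z$ and $\pi$ of height at most $k^{11}$. Let $a_2$ be the number of regular lines of height greater than $k^2$. Let $s(x)$ be a $0$–$1$ vector with one coordinate per line, indicating one of its open sides, and any number of constant coordinates.

For each direction $\pi$ of height at most $k^{11}$, the regular lines of that direction divide $\mathbb Z$ into intervals $I$. The nonempty sets $\Omega\cap\pi^{-1}(I)$ are *strips*, and a strip is *wide* if $|I|\ge k^3$. The nonempty level sets of $\pi$ in $\Omega$ are *fibers*. Strips and fibers are labelled by their direction.

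**Lemma 2.7.** *Let $X_1,\dots,X_J\subseteq\Omega$ be nonempty sets such that*

1. *$X_l$ lies in one fiber of a wide strip $S_l$ of some direction $\pi_{\theta_l}$;*
2. *for every $x\in X_l$, the vector $s(x)$ is not in the span of $s(X_1\cup\dots\cup X_{l-1})$.*

*Then*
$$\sum_l|X_l|=O\big(R^2k^{-3/2}+R(a_0k^{-2}+a_1k^9+a_2)\big).$$

*Proof.* Call the $X_l$ *pieces*. Each has at most $R$ points, and $J\le a_0+1$ by condition 2. There are $O(k^{22})$ directions and $O(k^{34}R)$ fibers. Call a strip *low* if its direction has height at most $k^2$, and *high* otherwise. The low strips contain $O(k^7R)$ fibers in total, and there are $a_2+O(k^{22})$ high strips at most.

**Step 1: A rank estimate.** Let $C_l$ be the largest subset of $X_1\cup\dots\cup X_l$ that meets each fiber in no points or in at least $Rk^{-45}$ points. The sets $C_l$ increase with $l$. One obtains $C_l$ by repeatedly emptying the fibers that violate this condition, which removes $O(R^2k^{-11})$ points.

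Call a strip *alive at time $l$* if it meets $C_l$. Let $e(x)$ be the indicator vector of the strips containing $x$. We claim that
$$\dim\operatorname{span}e(C_l)\ge\#\{\text{strips alive at time }l\}-O(k^{135}).\tag{2.2}$$

Take the indicators of the fibers meeting $C_l$, normalized in $\ell^2(C_l)$. Their Gram matrix is $I+E$, where $E$ has zero diagonal. Two distinct fibers share at most one point. Hence $E$ has $O(k^{44}|\Omega|)$ nonzero entries, each at most $k^{45}/R$, and $\|E\|_F^2=O(k^{135})$.

The kernel of $I+E$ is the $(-1)$-eigenspace of $E$, so its dimension is $O(k^{135})$. Each strip is a disjoint union of fibers of its direction. The linear relations on $C_l$ among the alive strips therefore embed in this kernel. This proves (2.2).

**Step 2: Discard points.** Let $\omega(l)$ be the number of fibers belonging to low strips alive at time $l$. Divide $[J]$ into $O(k^9)$ intervals, called *windows*, on which $\lfloor k^2\omega(l)/R\rfloor$ is constant. In a window $[l_0,l_1]$, call a strip *new* if it is alive at time $l_1$ but not at time $l_0$. The new low strips contain at most $R/k^2$ fibers.

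From the pieces of this window, discard

- all of $X_{l_0}$;
- all points outside $C_{l_1}$;
- all points of $X_l$ lying in a new low strip of direction other than $\pi_{\theta_l}$.

The last rule removes at most $R/k^2$ points per piece. Over all windows we lose $O(R^2k^{-2}+a_0Rk^{-2})$ points. Every strip through a surviving point of $X_l$ is now alive at time $l_0$, or is a new high strip, or is $S_l$.

**Step 3: Discard pieces.** In a given window, let $u$ be the number of distinct new strips among the $S_l$ of the surviving pieces. Let $h$ be the number of new high strips.

Append to $e(x)$ the $a_1$ coordinates of $s(x)$ belonging to the arbitrary lines, and call the result $\tilde e(x)$. Then $s(x)$ is a linear function of $\tilde e(x)$. Choose one point from each surviving piece of the window. By condition 2, their vectors $\tilde e$ are independent modulo the span of $\tilde e(C_{l_0})$.

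These vectors and $\tilde e(C_{l_0})$ are supported on the strips alive at time $l_0$ and on $u+h+a_1$ further coordinates. By (2.2), there are at most $u+h+a_1+O(k^{135})$ surviving pieces.

Keep one piece for each of the $u$ strips, and discard the others. A strip is new in at most one window, so this removes $O\big(R(k^{144}+a_1k^9+a_2)\big)$ points in total.

From now on, $X_l$ denotes the surviving part of a kept piece. The kept strips $S_l$ are distinct and wide, so there are $O(R/k)$ of them. Moreover,
$$X_l\cap S_{l'}=\emptyset\qquad\text{if }l<l'\text{ and }\theta_l\ne\theta_{l'}.\tag{2.3}$$
Indeed, $S_{l'}$ is low and is not alive at the start of the window containing $l$.

**Step 4: Count what remains.** Call $x\in X_l$ *exposed* if, for some $l'$ as in (2.3), $\pi_{\theta_{l'}}(x)$ is within $k^{5/2}$ of the interval defining $S_{l'}$.

Parametrize the line containing $X_l$ by $x_1$, and call the components of its complement of $X_l$ *gaps*. Put $\lambda=|\theta_l-\theta_{l'}|\in[1,k)$. By (2.3), the interval defining $S_{l'}$ pulls back into a gap of length $g\ge(k^3-1)/\lambda\ge k^2$. An exposed point is therefore within
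$$k^{5/2}/\lambda\le\min\{k^{5/2},\,2g/\sqrt k\}$$
of an endpoint of such a gap. The bounded gaps have total length at most $R$, and there are two unbounded gaps. So each piece has $O(R/\sqrt k)$ exposed points, giving $O(R^2k^{-3/2})$ in all.

Cover $\Omega$ by $O(R^2k^{-3})$ boxes of size $\frac12k^{3/2}\times\frac12k^{5/2}$. Each $\pi_\theta$ varies by at most $k^{5/2}$ on a box. Hence all unexposed points in a box belong to pieces with the same $\theta_l$. At most two wide strips of that direction meet the box, so it contains $O(k^{3/2})$ unexposed points. These also total $O(R^2k^{-3/2})$. ∎

## 3. Main Results

We first prove the compression theorem and the rates it yields. We then prove the two upper bounds on the gain in (1.1).

### 3.1. Quantitative Achievable Approximation Rate

**Theorem 3.1.** *Let $d\ge2$, $m\ge1$, and $\rho\in(0,\frac12)$. There are $L$ and $C$, depending only on $d,m,\rho$, such that for every $n\ge1$ each generic sum in $\Sigma_n^m$ belongs to*
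$$\mathcal N\big(Cn^{\frac d{d+2}+\rho},\,L\big).$$
*All of $\Sigma_n^m$ lies in the uniform closure of this class. For $m=1$ one can take $L\le C_d\ln(1/\rho)$.*

*Proof.* The closure statement follows by density. Say that $\alpha$ is *$m$-admissible at depth $L$* if, for some $C$ and all $n\ge1$, the generic sums in $\Sigma_n^m$ belong to $\mathcal N(Cn^\alpha,L)$. Clearly $1$ is $m$-admissible at depth $m$, and $0$ is $0$-admissible at depth $1$.

We may thus assume $\frac d{d+2}+\rho<1$. Define $\gamma\in(1,1+2/d)$ by $1/\gamma=\frac d{d+2}+\frac\rho2$. Steps 1–3 prove the following claim.

**Claim.** *Suppose $\alpha$ is $m$-admissible and $\alpha'$ is $(m-1)$-admissible, both at depth $L$. Then, for every $c\in(0,\frac12]$,*
$$\max\{c+(1-c\gamma)\alpha,\ 2dc+\alpha'\}\tag{3.1}$$
*is $m$-admissible at depth $L+L_d$, where $L_d$ depends only on $d$.*

**Step 1: Localize.** Let $F\in\Sigma_n^m$ be generic. The zero sets of the nonconstant first forms are distinct hyperplanes and form a simple set $\mathcal H$. Apply Lemma 2.4 with $K=n^c$. Let $F_e$ be the sum of the atoms corresponding to $S_e$.

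There are $O(K^{2d})$ cells $\Delta$. If an atom appears in no $F_e$ with $e\in M_\Delta$, its first form has no zero on the compact convex set $\Delta$. Near $\Delta$, it therefore equals an $(m-1)$-atom. Hence there are $r\in(0,1)$ and generic sums $F_\Delta\in\Sigma_n^{m-1}$ such that
$$F(x)=F_\Delta(x)+\sum_{e\in M_\Delta}F_e(x)\qquad\text{whenever }\operatorname{dist}(x,\Delta)<r.\tag{3.2}$$
At depth $L$, each $F_e$ has width $O((nK^{-\gamma})^\alpha)$, and each $F_\Delta$ has width $O(n^{\alpha'})$.

**Step 2: Select a cell.** Regard $\mathcal T$ as a set of nonconstant affine functions $h$. Choose vectors $\tau_1,\dots,\tau_{2d+1}$ of norm less than $r$ such that, for every $x$, at most $d$ of the points $x+\tau_i$ lie on a hyperplane of $\mathcal T$. Almost every choice works, because $d+1$ affine equations in $d$ unknowns have no solution for almost all constant terms.

By compactness there is $\delta>0$ such that every $x\in[0,1]^d$ satisfies
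$$|h(x+\tau_i)|\ge\delta\quad\text{for all }h\in\mathcal T\tag{3.3}$$
for at least $d+1$ indices $i$. Let $s_{\Delta,h}$ be the sign of $h$ in the interior of $\Delta$, and put
$$\chi_\Delta^i(x)=\sigma\Big(1-\sum_{h\in\mathcal T}\sigma\big(1-s_{\Delta,h}\,h(x+\tau_i)/\delta\big)\Big).$$
The pair $(x,\chi^i)$ is computed by two hidden layers of width $O(K^{2d})$. When (3.3) holds, $\chi^i(x)$ is the unit vector of the cell containing $x+\tau_i$.

**Step 3: Evaluate and take a median.** Feed $(x,\chi^i(x))$ into the network of Lemma 2.5, with subnetworks $F_e$ and $F_\Delta$. By (3.2), the output is exactly $F(x)$ whenever (3.3) holds.

At every $x$ in the cube, at least $d+1$ of the $2d+1$ outputs equal $F(x)$. Their median is therefore $F(x)$. (Medians were used to remove exceptional regions in [4].) A sorting network computes the median with size and depth depending only on $d$. The total width is
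$$O\big(K(nK^{-\gamma})^\alpha+K^{2d}n^{\alpha'}\big),$$
which proves the claim.

**Step 4: Iterate.** For $m=1$, take $\alpha'=0$ and $c=1/(4d)$, so that $2dc+\alpha'\le1/\gamma$. For $m\ge2$, induction on $m$ supplies an $(m-1)$-admissible $\alpha'<1/\gamma$, and we choose $c$ small enough for the same inequality.

Start from $\alpha_0=1$. After $i$ applications of (3.1), we reach the exponent
$$\alpha_i=\frac1\gamma+(1-c\gamma)^i\Big(1-\frac1\gamma\Big).$$
This is at most $\frac d{d+2}+\rho$ once $i\ge c^{-1}\ln(2/\rho)$. Each application adds $L_d$ layers. ∎

**Corollary 3.2.** *Let $d\ge2$, $m\ge1$, and $\rho\in(0,\frac12)$. There are $L$ and $c>0$ such that, for all $p\in[1,\infty]$, all $f$, and all large $N$,*
$$\varepsilon_{L,f}(N)\le\inf_{F\in\Sigma_n^m}\|f-F\|_p,\qquad n=\lfloor cN^{1+2/d-\rho}\rfloor.$$
*In particular, $\Gamma_d(L)\ge1+\frac2d-C_de^{-c_dL}$.*

*Proof.* Apply Theorem 3.1 with $\rho/4$, and note that $\big(\frac d{d+2}+\frac\rho4\big)^{-1}\ge1+\frac2d-\rho$. For the last statement, take $m=1$. ∎

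The corollary covers ridge functions, maxout units of bounded rank, and linear finite element hat functions of bounded valence. Their supports may have arbitrary aspect ratios and overlaps.

### 3.2. Asymptotic Unachievable Approximation Rate

No depth gives a gain greater than $2$, so Corollary 3.2 is sharp in the plane up to $\rho$. This part is a standard VC-dimension argument, as in [1, 21].

**Theorem 3.3.** *For all $d$, $L$, $p$, and $\eta>0$, there are $f$ and $c>0$ with $\varepsilon_{1,f}(N)=O(N^{-\eta})$ and $\varepsilon_{L,f}(N)\ge c(N^2\ln N)^{-\eta}$ for infinitely many $N$. Hence $\Gamma_d(L)\le2$.*

*Proof.* For $s\in\{\pm1\}^n$, put
$$F_s(x)=\sum_{i=1}^ns_i\,\sigma\big(1-|2nx_1-2i+1|\big).$$
Then $F_s\in\mathcal N(3n,1)$ and $\|F_s\|_p\le1$. Suppose each $F_s$ is within $1/80$ in $L^1$ of some $\phi_s\in\mathcal N(2N,L)$.

Choose $u$ uniformly in $[\frac14,\frac34]\times[0,1]^{d-1}$. At the points $x^i=((i-1+u_1)/n,u_2,\dots,u_d)$ we have $s_iF_s(x^i)\ge\frac12$. So the expected number of $i$ at which $\phi_s(x^i)$ has the wrong sign is at most $n/20$. For some $u$, at least half of the vectors $s$ therefore have at most $n/10$ errors.

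A Hamming ball of radius $n/10$ has at most $2^{n/2}$ elements. Hence $\mathcal N(2N,L)$ realizes at least $2^{n/2-1}$ sign patterns on $n$ points. By Sauer's lemma, its VC dimension is at least a constant times $n$.

For fixed $d$ and $L$, this dimension is $O(N^2\ln N)$ [22]. This is a contradiction for $n=\lceil CN^2\ln N\rceil$ with $C$ large. Now apply Lemma 2.6. ∎

Finally, one additional composition does not double the exponent.

**Theorem 3.4.** *For all $d\ge2$, $p\in[1,\infty]$, and $\eta>0$, there is $f$ with $\varepsilon_{1,f}(N)=O(N^{-\eta})$ and*
$$\varepsilon_{2,f}(N)\ge N^{-(2-\frac1{400})\eta-\frac{10}p}\qquad\text{for infinitely many }N.$$
*Hence $\Gamma_d(2)\le2-\frac1{400}$. In the uniform norm, doubling fails for every $\eta>0$.*

*Proof.* The bound on $\Gamma_d(2)$ follows from the first statement by letting $\eta\to\infty$. It suffices to treat $d=2$, since we may add unused variables and restrict approximants to slices.

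Let $k$ be a large even integer, and put
$$M=k^{10},\quad R=k^{150},\quad W=MR/8,\quad r=R^{-2},\quad t=\lceil Wk^{-7/2}(\ln k)^2\rceil.$$
We work on the square $[0,R^6]^2$ and rescale at the end.

**Step 1: Define the target.** For $q\in[M]\times[kM]$, the *patch* at $q$ is the rectangle $R^5q+[0,R+1]\times[0,kR+1]$. It contains the grid $R^5q+\Omega$. Let $P$ be the union of these grids, so that $|P|=k^2M^2R^2$.

For $0\le\theta<k$, $c\in\pi_\theta(P)$, and $i\in[t]$, choose $b_{\theta,c,i}\in(c,c+r/2)$, with all these numbers algebraically independent over $\mathbb Q$. The lines $\{\pi_\theta=b_{\theta,c,i}\}$ are the *target lines*. Put
$$F_\delta=\sum_{\theta,c,i}\sigma\big(1-|\pi_\theta-b_{\theta,c,i}|/\delta\big).$$
Since $|\pi_\theta(P)|\le4k^2MR$, this is a one-hidden-layer network with
$$n\le96k^3Wt=O\big(W^{2-1/320}(\ln W)^2\big)\tag{3.4}$$
neurons. No three target lines are concurrent. For small $\delta$ we therefore have $0\le F_\delta\le2$ and $\|F_\delta\|_p\le2(2n\delta R^6)^{1/p}$.

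We claim that, for all sufficiently small $\delta$,
$$\|F_\delta-\phi\|_p\ge\tfrac14(\delta r/k)^{1/p}\tag{3.5}$$
for every network $\phi$ with two hidden layers of width $W$. Suppose instead that (3.5) fails along a sequence $\delta_\nu\to0$ with networks $\phi_\nu$.

**Step 2: Pass to a limit.** Call the zero lines of the first-layer inputs *wires*. Call $x\in P$ *spoiled* if a wire meets the closed disc $D_x$ of radius $r$ about $x$. For unspoiled $x$, let $s(x)\in\{0,1\}^{W+1}$ be the first-layer activation pattern with a constant $1$ appended. Along a subsequence, the spoiled set and the vectors $s(x)$ do not depend on $\nu$.

On an unspoiled disc $D_x$, the input of the $j$-th second-layer neuron is an affine function $g_{j,x}^\nu$. Its coefficients depend linearly on $s(x)$. Along a further subsequence, each $g^\nu_{j,x}$ either vanishes identically for all $\nu$, or converges after normalization to a nonzero affine function $\bar g_{j,x}$. Say that neuron $j$ *serves* a line at $x$ if that line is the zero set of $\bar g_{j,x}$.

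For unspoiled $x$, each of the $kt$ target lines with $c=\pi_\theta(x)$ is served at $x$. Suppose one of them, $H$, is not. Its chord in $D_x$ has length at least $r$. Choose finitely many disjoint compact segments inside this chord, of total length at least $r/2$, that avoid the other target lines and the zeros of all $\bar g_{j,x}$.

For large $\nu$, in a fixed neighborhood of each segment, $\phi_\nu$ is affine and $F_{\delta_\nu}$ is a single tent. The mean absolute difference on $[-1,1]$ between $1-|y|$ and any affine function is at least $\frac14$, as one sees by testing against $\operatorname{sign}(\frac12-|y|)$. The vertical $\delta_\nu$-neighborhoods of the segments have total area at least $\delta_\nu r/k$. This gives (3.5), contrary to our assumption.

**Step 3: Describe the wires.** Fix one network of the subsequence. A nondegenerate lattice triangle has area at least $\frac12$. Hence the points spoiled by one wire in one patch are collinear, and so are the indices $q$ of the patches it meets. A wire thus meets at most $kM$ patches, and at most $W\cdot kM\cdot kR=|P|/8$ points are spoiled.

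Suppose a wire meets at least two patches. Let $\pi$ be the direction that is constant on their indices. Its height $h$ is at most $kM=k^{11}$, and the wire meets at most $2kM/h$ patches. If $\pi$ is some $\pi_\theta$, it meets at most $M$ patches.

The wire makes an angle $O(kR^{-4})$ with $\ker\pi$. In each patch it meets, it therefore stays within $O(k^2R^{-3})<r/2$ of a line $\{\pi=c\}$, where we may take $c\notin\mathbb Z$. Replacing the wire by this line changes no sign at the unspoiled points of the patch.

After translation, each patch is now in the setting of Lemma 2.7. The arbitrary lines are the wires that meet only that patch. Summing over the patches,
$$\sum a_0\le WkM,\qquad\sum a_1\le W,\qquad\sum a_2\le2WM/k.\tag{3.6}$$

A *demand* is a triple $(x,\theta,i)$ with $i\in[t]$ such that $x$ is unspoiled and lies in a wide $\pi_\theta$-strip of its patch. Over all patches and all $\theta$, at most $WM$ strips are not wide, and each has at most $k^3R$ points. These exclude at most $k|P|/8$ pairs $(x,\theta)$. So there are at least
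$$\tfrac34k|P|t=\tfrac34k^3M^2R^2t\tag{3.7}$$
demands. By Step 2, for each demand some neuron serves the line $\{\pi_\theta=b_{\theta,\pi_\theta(x),i}\}$ at $x$.

**Step 4: Bound the demands served by one neuron.** Fix a second-layer neuron. It serves at most one demand at each point. Let $X$ be the set of points at which it serves a demand, and let $b(x)$ be the corresponding intercept.

Let $\mathbb K$ be the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on the indices $\nu$. The constant term and the $x_2$-coefficient of the neuron's input on $D_x$ define elements $A(x),B(x)\in\mathbb K$. Both are linear functions of $s(x)$. For $x\in X$ both are nonzero, and $-A(x)/B(x)$ has standard part $b(x)$.

There is a valuation $v$ on $\mathbb K$, trivial on $\mathbb Q$, such that the values $v(b_{\theta,c,i})$ are independent over $\mathbb Z$ and
$$v(A(x))-v(B(x))=v(b(x))\qquad(x\in X).\tag{3.8}$$
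To construct it, take the lexicographic monomial valuation on the purely transcendental field generated by the intercepts. Extend it to $\mathbb R$ by Chevalley's theorem, which states that a valuation extends to every field extension [23]. The preimage of its valuation ring under the standard part map is a valuation ring of $\mathbb K$. Elements with standard part $1$ are units of this ring, which gives (3.8).

Form the graph with edges $\{v(A(x)),v(B(x))\}$, $x\in X$. It has at most $2|P|$ vertices. By (3.8), each edge determines $b(x)$, and each component is a subgraph of an integer grid graph.

A subgraph of a grid with $h$ vertices has at most $h\log_2h$ edges. Indeed, split it by a coordinate threshold into nonempty parts of sizes $h_1\le h_2$. The edges between the parts form a matching, so there are at most $h_1$ of them, and induction applies.

By repeatedly removing a vertex of minimum degree, we can thus assign each edge to one of its endpoints so that each vertex receives $O(\ln k)$ edges. Number the edges at each vertex. Classify $x\in X$ by the number of its edge, and by whether that edge was assigned to $v(A(x))$ or to $v(B(x))$. This gives $O(\ln k)$ classes.

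Consider a class of the first kind; the second kind is treated identically. Within the class, $v(A(x))$ determines $b(x)$. In each patch, group the points of the class into sets $X_1,X_2,\dots$ according to decreasing values of $v(A(x))$.

Condition 1 of Lemma 2.7 holds because $b(x)$ is constant on each $X_l$. Condition 2 also holds. Otherwise some $s(x)$ would be a linear combination of earlier vectors, necessarily one that can be taken rational. Then $A(x)$ would be a rational combination of elements of strictly larger valuation, which is impossible.

Sum Lemma 2.7 over the $kM^2$ patches and use (3.6). The class has at most
$$O\big(kM^2R^2k^{-3/2}+RW(M/k+k^9)\big)=O(M^2R^2k^{-1/2})$$
points.

**Step 5: Conclude.** The $W$ neurons together serve $O(WM^2R^2k^{-1/2}\ln k)$ demands. Comparison with (3.7) gives $t=O(Wk^{-7/2}\ln k)$. For large $k$, this contradicts the choice of $t$. Hence (3.5) holds.

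Put $N=W/2$, fix a small $\delta$, rescale to the unit square, and normalize $F_\delta$ in $L^p$. Its distance from $\mathcal N(2N,2)$ is at least
$$\tfrac18(2knR^8)^{-1/p}\ge\tfrac18N^{-10/p}.$$
Lemma 2.6 and (3.4) complete the proof. ∎

## 4. Conclusions

In every dimension $d\ge2$, a bounded number of compositions multiplies the exponent of any shallow approximation rate by nearly $1+2/d$, with no regularity assumption on the target. In the plane the limiting gain is exactly $2$, as it is on the line. Unlike on the line, two hidden layers do not attain it.

As in [1], the resource measured is width, or equivalently the number of neurons at bounded depth. The compressed network has $O(n^{2d/(d+2)+2\rho})$ parameters, which is nearly linear in $n$ only for $d=2$. We give no bound on the size of its weights.

For $d\ge3$, we have shown only that $1+2/d\le\lim_L\Gamma_d(L)\le2$. The lower value matches the range searching tradeoff of query time about $n/S^{1/d}$ with storage $S$ [11, 24], taken at storage $N^2$ and query time $N$. That analogy does not give a lower bound for networks. The exact value of $\Gamma_d(2)$ also remains open, and the constant $1/400$ has not been optimized.
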